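\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\begin{document}

\begin{center}
{\large\sc Sharp dependence conditions for the asymptotic normality\\ of kernel density estimators of random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how much dependence the central limit theorem for the Parzen--Rosenblatt estimator can tolerate when the data are a functional of an i.i.d.\ field on $\Z^d$, the observation regions are arbitrary and the bandwidth is restricted only as in the independent case. El Machkouri proved this theorem for Lipschitz kernels under the condition $\sum_i|i|^{5d/2}\delta_i<\infty$ on the physical dependence measure. We replace the weight $|i|^{5d/2}$ by $|i|^{3d/2}$ and show that no weight of smaller order is sufficient. For kernels of bounded variation, continuous or not, the threshold is lower. It is enough that resampling the innovations beyond distance $m$ changes an observation by $o(m^{-d(1+1/p)})$ in $\mathbb{L}^p$ for some $p>1$, and in particular that $\delta_i=o(|i|^{-2d})$. Both statements become false if $o$ is replaced by $O$.
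\end{abstract}

\section{Introduction and main results}
Let $(X_i)_{i\in\Z^d}$ be a stationary real random field with marginal density $f$, observed on finite subsets $\Lambda_n$ of $\Z^d$. Given a kernel $K$ and a bandwidth $b_n>0$, the estimator of Rosenblatt \cite{Ros} and Parzen \cite{Par} is
$$
f_n(x)=\frac{1}{|\Lambda_n|b_n}\sum_{i\in\Lambda_n}K\left(\frac{x-X_i}{b_n}\right),\qquad x\in\R.
$$
For independent data it is asymptotically normal whenever $b_n\to0$ and $|\Lambda_n|b_n\to\infty$. In dimension one, this was extended to causal linear processes by Wu and Mielniczuk \cite{WM}, and to other classes of nonmixing sequences by Coulon-Prieur and Doukhan \cite{CD}, Lu \cite{Lu} and Bardet et al.\ \cite{BDLR}. In higher dimension, strongly mixing fields were treated by Tran \cite{Tran} and El Machkouri \cite{EM11}, and linear fields by Hallin et al.\ \cite{HLT01} and Wang and Woodroofe \cite{WW}. The work closest to ours is that of El Machkouri \cite{EM14} (see \cite{ER} for recursive estimators). It deals with all fields of the form
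\begin{equation}\label{model}
X_i=g(\varepsilon_{i-s};\,s\in\Z^d),\qquad i\in\Z^d,
\end{equation}
where the innovations $\varepsilon_j$ are i.i.d.\ and $g$ is measurable. Our purpose is to find the critical rates of dependence in this class.

Write $|i|=\max_k|i_k|$ for $i\in\Z^d$. We also write $|A|$ for the cardinality of a subset of $\Z^d$ and $|I|$ for the Lebesgue measure of a subset of $\R$. Let $(\varepsilon'_j)$ be an independent copy of $(\varepsilon_j)$. For $B\subset\Z^d$, let $X_i^B$ be the variable obtained from (\ref{model}) by keeping $\varepsilon_j$ for $j\in B$ and using $\varepsilon_j'$ for $j\notin B$. Put
$$
\delta_i=\big\|X_i-X_i^{\Z^d\setminus\{0\}}\big\|_2
\qquad\text{and}\qquad
\theta_p(m)=\big\|X_0-X_0^{\{j\,:\,|j|\le m\}}\big\|_p .
$$
The first coefficient is the physical dependence measure of Wu \cite{Wu}, and we assume $\E X_0^2<\infty$ whenever it is used. The second measures near-epoch dependence; $\theta_2(m)^2/2$ is the stability coefficient of Hallin et al.\ \cite{HLT04}. The Efron--Stein inequality, applied conditionally on $(\varepsilon_j)_{|j|\le m}$, gives
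\begin{equation}\label{ES}
\theta_2(m)^2\le\sum_{|i|>m}\delta_i^2 .
\end{equation}
We shall use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
\item[\textbf{(A2)}] The density $f$ is positive, continuous and bounded, and the pairs $(X_0,X_i)$, $i\ne0$, have densities bounded by a common constant.
\item[\textbf{(K1)}] $K$ is integrable and Lipschitz, and $\int_\R K=1$.
\item[\textbf{(K2)}] $K$ is integrable and of bounded variation, and $\int_\R K=1$.
\end{itemize}
Under (K1) or (K2) the kernel is bounded, hence square integrable. Let
$$
Z_n(x)=(|\Lambda_n|b_n)^{1/2}\big(f_n(x)-\E f_n(x)\big)\qquad\text{and}\qquad\sigma^2(x)=f(x)\int_\R K^2 .
$$
The property under study is that, for every $k\geq1$ and all distinct reals $x_1,\dots,x_k$,
\begin{equation}\label{clt}
\big(Z_n(x_1),\dots,Z_n(x_k)\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\big(0,\operatorname{diag}(\sigma^2(x_1),\dots,\sigma^2(x_k))\big).
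\end{equation}
Theorem 2 of \cite{EM14} establishes (\ref{clt}) under (A1), (A2), (K1) and $\sum_i|i|^{5d/2}\delta_i<\infty$. We know of no weaker condition on $(\delta_i)$ in the literature for general fields (\ref{model}). Our first result changes only this last hypothesis.

\begin{Th}\label{lip}
Assume \emph{(A1)}, \emph{(A2)} and \emph{(K1)}. If $\sum_{i\in\Z^d}|i|^{3d/2}\delta_i<\infty$, or more generally if $\sum_{|i|>m}\delta_i=o(m^{-3d/2})$, then \emph{(\ref{clt})} holds.
\end{Th}

We shall see that the exponent $3d/2$ is optimal, but only because (K1) allows kernels with oscillating tails. The usual kernels (Gaussian, Epanechnikov, triangular, and also the uniform kernel, which is not Lipschitz) have bounded variation. Our main result shows that they tolerate stronger dependence.

\begin{Th}\label{bv}
Assume \emph{(A1)}, \emph{(A2)} and \emph{(K2)}. If for some $1<p\le\infty$
\begin{equation}\label{ned}
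\theta_p(m)=o\big(m^{-d(1+1/p)}\big),
\end{equation}
then \emph{(\ref{clt})} holds. In particular, \emph{(\ref{clt})} holds if $\delta_i=o(|i|^{-2d})$ or if $\sum_i|i|^{3d}\delta_i^2<\infty$.
\end{Th}

To state the converse results, take $\Lambda_n=\{1,\dots,n\}^d$. For a given kernel and bandwidth, we call \emph{counterexample} a field (\ref{model}) with standard normal marginal which satisfies (A2) and
\begin{equation}\label{fail}
\liminf_{n\to\infty}\P\big(|Z_n(0)|\le2\sigma(0)\big)<\tfrac12 .
\end{equation}
Under (\ref{clt}), this probability would have a limit larger than $0.95$.

\begin{Th}\label{sharp}
Let $d\geq1$.
\begin{itemize}
\item[\emph{(i)}] Let $w\geq0$ be a nondecreasing function on the nonnegative integers such that $\liminf_m w(m)m^{-3d/2}=0$, and let $b_n=|\Lambda_n|^{-\alpha}$ with $0<\alpha<1$. There are a symmetric nonnegative kernel satisfying \emph{(K1)} and a counterexample such that $\sum_iw(|i|)\delta_i<\infty$ and $\theta_2(m)=o(m^{-3d/2})$.
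\item[\emph{(ii)}] For every kernel satisfying \emph{(K1)} or \emph{(K2)} and every bandwidth satisfying \emph{(A1)}, there is a counterexample such that $\delta_i=O(|i|^{-2d})$ and $\theta_p(m)=O(m^{-d(1+1/p)})$ for all $1\le p\le\infty$.
\end{itemize}
\end{Th}

\noindent\textbf{Remark 1.} Theorems \ref{lip} and \ref{sharp}(i) identify all admissible weights in the setting of \cite{EM14}. For nondecreasing $w\geq0$, the condition $\sum_iw(|i|)\delta_i<\infty$ guarantees (\ref{clt}) under (A1), (A2) and (K1) if and only if $\liminf_mw(m)m^{-3d/2}>0$. Theorem \ref{sharp}(i) also shows that (K2) cannot be replaced by (K1) in Theorem \ref{bv}. By Theorem \ref{sharp}(ii), no choice of kernel or bandwidth allows $O$ in place of $o$ in (\ref{ned}).

\medskip
\noindent\textbf{Remark 2.} Suppose that $\delta_i=O(|i|^{-\gamma})$. Then \cite{EM14} requires $\gamma>7d/2$, Theorem \ref{lip} requires $\gamma>5d/2$ and Theorem \ref{bv} requires $\gamma>2d$, while $\gamma=2d$ is not sufficient. Under (K2), Theorem \ref{bv} also applies if $\delta_i\le\psi(|i|)$ with $\psi$ nonincreasing and $\sum_i|i|^d\psi(|i|)<\infty$, and the exponent $d$ is optimal by Theorem \ref{sharp}(ii). We do not know whether the monotone majorant can be dispensed with in this last statement.

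\medskip
\noindent\textbf{Remark 3.} For a linear field $X_i=\sum_sa_s\varepsilon_{i-s}$ with $|a_s|=O(|s|^{-\gamma})$, Hallin et al.\ \cite{HLT01} need $\gamma>\max\{d+3,2d+1/2\}$ and a restriction on the bandwidth. Theorem \ref{bv} needs $\gamma>2d$ and only (A1). Smaller exponents are known for causal linear models with regular densities: $\gamma>1$ when $d=1$ \cite{WM}, and $\gamma>3d/2$ under additional moment and bandwidth conditions \cite{WW}. These two results are not contained in ours, and by Theorem \ref{sharp}(ii) their exponents are not valid for the whole class (\ref{model}).

\medskip
\noindent\textbf{Remark 4.} If $\E X_0^2<\infty$ and $\theta_1(m)=O(m^{-a})$ with $a>2d$, then (\ref{ned}) holds for $p$ close to $1$ by H\"older's inequality. For causal sequences (\ref{model}) with $d=1$, Proposition 4.2 of \cite{BDLR} gives asymptotic normality for Lipschitz kernels when $a>3$. Under (K2) we need $a>2$, and no causality.

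\medskip
As in \cite{EM14}, which follows Bosq et al.\ \cite{BMP} on this point, we approximate the estimator by a sum with dependence range $m_n$, where $m_n^db_n\to0$ slowly. The improvement comes from the bounds on the approximation error. For Theorem \ref{lip} we remove a factor $m^d$ from the moment inequality of \cite{EM14}. For Theorem \ref{bv} we give up Lipschitz estimates, and count the observations that leave an interval when the distant innovations are resampled. The main step there is to show that large clusters of observations in a short interval are rarer than (A2) alone would imply (Lemma \ref{tail}).

\section{Proofs}
The lemmas stated in this section are proved in the appendix. The letter $\kappa$ stands for constants which may depend on $d$, on $p$, on the field and on the kernel, but not on $n$, the scales or the sets involved.

We use the following case of Theorem 2.6 of Chen and Shao \cite{CS}. Let $(Y_v)$ be a finite centered family indexed by a subset of $\Z^d$, which is $m$-dependent in the sense that subfamilies at distance larger than $m$ are independent. If $s^2=\Var(\sum_vY_v)>0$ and $\Phi$ is the standard normal distribution function, then
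\begin{equation}\label{chenshao}
\sup_{t\in\R}\Big|\P\Big(\sum_vY_v\le st\Big)-\Phi(t)\Big|\le75(10m+1)^{2d}s^{-3}\sum_v\E|Y_v|^3 .
\end{equation}

Call an integer $m$ \emph{dyadic} if it is a power of $2$. A \emph{cube of side $m$} is a translate of $\{1,\dots,m\}^d$. For such a cube $Q$, let $Q^+$ be the concentric cube of side $3m$ and let $\F_Q=\sigma(\varepsilon_j;\,j\in Q^+)$. Let $\PP_m$ be the partition of $\Z^d$ into the cubes $mv+\{1,\dots,m\}^d$, $v\in\Z^d$. A family of $\F_Q$-measurable variables $Y_Q$, $Q\in\PP_m$, is $2$-dependent in the index $v$. If these variables are centered, it follows that
\begin{equation}\label{block}
\Big\|\sum_QY_Q\Big\|_2^2\le5^d\sum_Q\|Y_Q\|_2^2 .
\end{equation}
For a finite set $A\subset\Z^d$ and a bounded measurable function $\phi$, the approximation error is
$$
\Delta_m(A,\phi)=\sum_{Q\in\PP_m}\ \sum_{i\in A\cap Q}\Big(\phi(X_i)-\E\big(\phi(X_i)\,|\,\F_Q\big)\Big).
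$$
We write $K_{x,b}(y)=K((x-y)/b)$. Theorems \ref{lip} and \ref{bv} both rest on the next criterion.

\begin{lemma}\label{criterion}
Assume \emph{(A1)}, \emph{(A2)} and either \emph{(K1)} or \emph{(K2)}. Suppose that there are numbers $\eta_m\to0$ such that, for all large dyadic $m$, all $0<b\le m^{-d}$, all $x$ and all finite $A$,
\begin{equation}\label{approx}
\|\Delta_m(A,K_{x,b})\|_2\le\eta_m(m^db)^{-3/2}(|A|b)^{1/2}.
\end{equation}
Then \emph{(\ref{clt})} holds.
\end{lemma}

\subsection{Proof of Theorem \ref{lip}}
The following inequality is a spatial counterpart of a bound of Liu and Lin \cite{LL} for causal sequences. Unlike Lemma 2 of \cite{EM14} and the approximation bounds of Giraudo \cite{Gir}, it involves no power of the distance.

\begin{lemma}\label{moment}
For every bounded Lipschitz function $\phi$, every dyadic $m$ and every finite $A$,
$$
\|\Delta_m(A,\phi)\|_2\le(1+5^{d/2})\Lip(\phi)\,|A|^{1/2}\sum_{|i|>m/\sqrt d}\delta_i .
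$$
\end{lemma}
Since $\Lip(K_{x,b})=\Lip(K)/b$, inequality (\ref{approx}) holds with
$$
\eta_m=\kappa\,m^{3d/2}\sum_{|i|>m/\sqrt d}\delta_i ,
$$
which tends to zero by hypothesis. Lemma \ref{criterion} gives the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{bv}}
The last sentence of the theorem follows from (\ref{ES}) and the case $p=2$. So assume (A2) and (\ref{ned}), which are also the standing hypotheses of Lemmas \ref{tail} and \ref{interval}. Put $q=p$ if $p<\infty$ and $q=2$ if $p=\infty$, and let
$$
\tau=\min\Big\{\frac17,\frac{q-1}{2q+3}\Big\},\qquad
\omega_m=\frac1m+2\sup_{l\geq m}l^{d(1+1/p)}\theta_p(l).
$$
Then $\omega_m$ decreases to $0$. Fix a dyadic $m_0$ with $\omega_{m_0}\le1$.

Let $Q$ be a cube of side $m\geq m_0$ and let $i\in Q$. Let $X_i''$ be computed from the $\varepsilon_j$ with $|j-i|\le m$ and from a third independent copy of the innovations elsewhere. Since $Q^+$ contains all $j$ with $|j-i|\le m$, both $X_i-X_i''$ and $X_i^{Q^+}-X_i''$ have $\mathbb{L}^p$-norm $\theta_p(m)$. Hence $\|X_i-X_i^{Q^+}\|_p\le\omega_mm^{-d(1+1/p)}$, and Markov's inequality gives
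\begin{equation}\label{move}
\P\big(|X_i-X_i^{Q^+}|>um^{-d}\big)\le m^{-d}(\omega_m/u)^q\qquad\text{for }u\geq\omega_m .
\end{equation}
(For $p=\infty$ the left-hand side is zero.)

Let $T(A,I)$ be the number of sites $i\in A$ with $X_i\in I$. Assumption (A2) controls the second moment of this count. The next lemma gives a tail exponent larger than $2$, with a constant which is linear in $|Q||I|$.

\begin{lemma}\label{tail}
Let $Q$ be a cube of dyadic side, $I$ a bounded interval and $R=\max\{1,|Q||I|\}$. For all $L>0$ with $L^{1-\tau}\geq R$,
$$
\P\big(T(Q,I)\geq L\big)\le\kappa RL^{-2-\tau}
\quad\text{and}\quad
\E\big(T(Q,I)^2\ind{\{T(Q,I)\geq L\}}\big)\le\kappa RL^{-\tau}.
$$
\end{lemma}
It leads to the following bound for indicator functions.

\begin{lemma}\label{interval}
For every dyadic $m\geq m_0$, every finite $A$ and every bounded interval $I$,
$$
\|\Delta_m(A,\ind{I})\|_2\le\kappa\,\omega_m^{\tau/8}\,|A|^{1/2}\big(m^{-d}+|I|\big)^{1/2}.
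$$
\end{lemma}
We pass from intervals to $K$ by the classical decomposition into level sets. Let $E_t=\{K>t\}$ for $t>0$ and $E_t=\{K<t\}$ for $t<0$. Then
$$
K_{x,b}=\int_\R\operatorname{sgn}(t)\,\ind{x-bE_t}\,dt\qquad\text{and}\qquad\int_\R|E_t|\,dt=\int_\R|K| .
$$
By the coarea formula, for almost every $t$ the set $E_t$ is, up to a null set, a union of finitely many disjoint bounded intervals, and their number $\nu(t)$ has an integral bounded by the total variation of $K$. Null sets play no role because $X_i$ has a density. If $b\le m^{-d}$, then $(m^{-d}+b|I|)^{1/2}\le m^{-d/2}(1+|I|)$ for every interval $I$. Thus Minkowski's integral inequality and Lemma \ref{interval} yield
\begin{align*}
\|\Delta_m(A,K_{x,b})\|_2&\le\kappa\,\omega_m^{\tau/8}|A|^{1/2}m^{-d/2}\int_\R\big(\nu(t)+|E_t|\big)\,dt\\
&\le\kappa\,\omega_m^{\tau/8}(m^db)^{-1/2}(|A|b)^{1/2}.
\end{align*}
As $m^db\le1$, this implies (\ref{approx}), and Lemma \ref{criterion} applies. \hfill$\square$

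\subsection{Proof of Theorem \ref{sharp}}
Both examples are conditionally independent given a hidden Gaussian environment, which perturbs the marginal density on a lacunary sequence of scales.

\medskip
\noindent\emph{The field.} Let $\varphi=\Phi'$ and $c=\varphi(2)/2$. The parameters are positive integers $m_k$, disjoint intervals $J_k\subset[-2,2]$, and measurable functions $r_k$ vanishing outside $J_k$ with $|r_k|\le1$ and $\int r_k=0$ ($k\geq1$). Put
$$
N_k=(2m_k+1)^d\qquad\text{and}\qquad\ell_k=\sup_y\Big|\int_{-\infty}^yr_k\Big| .
$$
For a sequence $s=(s_k)$ in $[-1,1]$, the function $\varphi_s=\varphi+c\sum_ks_kr_k$ is a probability density with $\varphi/2\le\varphi_s\le3\varphi/2$. Its distribution function $F_s$ equals $\Phi$ outside the interiors of the $J_k$. For two such sequences $s,s'$ and $0<u<1$, we have
\begin{equation}\label{transport}
|F_s^{-1}(u)-F_{s'}^{-1}(u)|\le\sum_k\ell_k|s_k-s_k'|\,\ind{\Phi(J_k)}(u).
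\end{equation}
Indeed, if $u\in\Phi(J_k)$, then $y=F_s^{-1}(u)$ and $y'=F_{s'}^{-1}(u)$ lie in $J_k$, where $\varphi_s\geq c$. So
$$
c|y-y'|\le|F_s(y)-F_s(y')|=|F_{s'}(y')-F_s(y')|\le c\,\ell_k|s_k-s_k'| .
$$
For the other values of $u$, both quantiles equal $\Phi^{-1}(u)$.

Let $\varepsilon_j=(U_j,\xi_{1,j},\xi_{2,j},\dots)$, where the $U_j$ are uniform on $(0,1)$, the $\xi_{k,j}$ are standard normal, and all are independent. By a Borel isomorphism, $\varepsilon_j$ can be coded as one real variable. Define
$$
G_{k,i}=N_k^{-1/2}\sum_{|j-i|\le m_k}\xi_{k,j},\qquad s(i)=(\sin G_{k,i})_{k\geq1},\qquad X_i=F_{s(i)}^{-1}(U_i).
$$
This field has the form (\ref{model}). Given the $\sigma$-algebra $\G$ generated by all the $\xi_{k,j}$, the $X_i$ are independent with densities $\varphi_{s(i)}$. As $\E\sin G_{k,i}=0$, the marginal density is $\varphi$. The bivariate densities are at most $(3\varphi(0)/2)^2$, so (A2) holds. From (\ref{transport}) and $|\Phi(J_k)|\le|J_k|$ we get, for $i\ne0$ and $1\le p\le\infty$,
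\begin{equation}\label{coef}
\delta_i\le\sqrt2\sum_{k\,:\,m_k\geq|i|}\ell_k|J_k|^{1/2}N_k^{-1/2},
\qquad
\theta_p(m)\le2\sum_{k\,:\,m_k>m}\ell_k|J_k|^{1/p}.
\end{equation}

\medskip
\noindent\emph{A sufficient condition for (\ref{fail}).} Given integers $n_k\to\infty$, put $\beta_k=b_{n_k}$, $\sigma=\sigma(0)$ and $\gamma_k=c\int_\R K(-y/\beta_k)r_k(y)\,dy$. We claim that (\ref{fail}) holds if
\begin{equation}\label{suff}
m_k/n_k\to0\qquad\text{and}\qquad N_k\gamma_k^2\geq432\,\sigma^2\beta_k\quad\text{for large }k .
\end{equation}
Let $\Sigma_k=\sum_{i\in\Lambda_{n_k}}\sin G_{k,i}$. Two jointly Gaussian standard variables $G,G'$ with correlation $\rho\geq0$ satisfy $\E(\sin G\sin G')=e^{-1}\sinh\rho\geq\rho/e$. The correlations of $G_{k,i}$ with the $G_{k,j}$ are nonnegative, vanish for $|j-i|>2m_k$, and have sum $N_k$. Hence, for large $k$,
$$
\Var\Sigma_k\geq e^{-1}(n_k-4m_k)^dN_k\geq n_k^dN_k/3 .
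$$
The summands are bounded and $2m_k$-dependent. By (\ref{chenshao}), the Kolmogorov distance between $\Sigma_k$ and the centered normal law of the same variance is $O((m_k/n_k)^{d/2})=o(1)$.

Write $Z_{n_k}(0)=Z'+Z''$ with $Z''=\E(Z_{n_k}(0)\,|\,\G)$. By conditional independence, $\E Z'^2\le\beta_k^{-1}\E K^2(-X_0/\beta_k)\to\sigma^2$. Next, $Z''$ is the sum of $(n_k^d\beta_k)^{-1/2}\gamma_k\Sigma_k$ and of a function of the $\xi_{l,j}$ with $l\neq k$, which is independent of $\Sigma_k$. By (\ref{suff}), the first of these terms has standard deviation at least $12\sigma$. Therefore
$$
\P\big(|Z_{n_k}(0)|\le2\sigma\big)\le\P(|Z'|>3\sigma)+\P(|Z''|\le5\sigma)\le\frac19+\frac{10}{12\sqrt{2\pi}}+o(1)\le\frac49+o(1),
$$
which proves the claim.

\medskip
\noindent\emph{Proof of (i).} Put $n_k=\lfloor(8^{-k}m_k^d)^{1/(d\alpha)}\rfloor$, $\beta_k=n_k^{-d\alpha}$ and $\beta_0=1$. There are arbitrarily large $m$ with $w(m)\le128^{-k}m^{3d/2}$. Since $\alpha<1$, we can choose $m_k$ among them, inductively, so large that
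$$
8^k\le m_k^d\beta_k\le2\cdot8^k,\qquad m_k/n_k\le1/k,\qquad\beta_k<\beta_{k-1}/2,\qquad m_k^{d/2}\geq128^k .
$$
Let $J_k=[1+2^{-k},1+2^{1-k})$, and let $\lambda_k$ be the power of $1/2$ with $\beta_k^2\le\lambda_k<2\beta_k^2$. Then $\lambda_k<2^{-k}$, so the endpoints of $J_k$ are multiples of $\lambda_k$. Define
$$
r_k(y)=-\cos\Big(\frac{2\pi y}{\lambda_k}\Big)\ind{J_k}(y),\qquad
K(u)=\sum_{k\geq1}\frac{\beta_k}{2}\Big(1-\cos\frac{2\pi\beta_ku}{\lambda_k}\Big)\ind{J_k}(\beta_k|u|).
$$
The $k$th term of $K$ is even and nonnegative, has integral $2^{-k}$, and is Lipschitz with constant $\pi\beta_k^2/\lambda_k\le\pi$. It vanishes outside $\{1\le\beta_k|u|\le2\}$, and these sets are disjoint. So $K$ satisfies (K1).

For $y\in J_k$ we have $K(-y/\beta_k)=\beta_k(1+r_k(y))/2$. Thus $\gamma_k=c\,\beta_k2^{-k-2}$ and $N_k\gamma_k^2/\beta_k\geq c^22^{k}/16\to\infty$, which gives (\ref{suff}). Finally, $\ell_k\le\beta_k^2\le4\cdot64^km_k^{-2d}$, and (\ref{coef}) yields
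$$
\sum_{i\ne0}w(|i|)\delta_i\le\sqrt2\sum_kw(m_k)N_k^{1/2}\ell_k\le\kappa\sum_k2^{-k},
\qquad
\theta_2(m)\le8m^{-3d/2}\sum_{k\,:\,m_k>m}2^{-k}.
$$

\medskip
\noindent\emph{Proof of (ii).} For a compact interval $J$ not containing $0$, let $r$ equal $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. We can choose $J$ so that $\gamma=\int_\R K(-u)r(u)\,du\ne0$. Otherwise a primitive of $K$ would be midpoint affine on each open half-line. Being continuous and bounded, it would be constant, which contradicts $\int K=1$.

With $\beta_k=b_{n_k}$ and $C=432\sigma^2/(c\gamma)^2$, set
$$
J_k=\beta_kJ,\qquad r_k(y)=r(y/\beta_k),\qquad m_k=\big\lceil(C/\beta_k)^{1/d}\big\rceil .
$$
Let $n_k$ grow so fast that the $J_k$ are disjoint subsets of $[-2,2]$ and $m_{k+1}\geq2m_k$. We have $\gamma_k=c\gamma\beta_k$, and $m_k/n_k\to0$ by (A1), so (\ref{suff}) holds. Moreover $\ell_k\le|J_k|\le\kappa m_k^{-d}$. Summing the geometric series in (\ref{coef}) gives $\delta_i\le\kappa|i|^{-2d}$ and $\theta_p(m)\le\kappa m^{-d(1+1/p)}$. \hfill$\square$

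\section{Appendix}
\emph{Proof of Lemma \ref{criterion}.} For fixed $0<t\le1$, the largest dyadic $m$ with $m^db_n\le t$ tends to infinity with $n$ and satisfies $\eta_m(m^db_n)^{-3/2}\le\eta_m(2^d/t)^{3/2}\to0$. By a diagonal argument there are dyadic integers $m=m_n\to\infty$ such that
\begin{equation}\label{mn}
m^db_n\to0\qquad\text{and}\qquad\eta_m(m^db_n)^{-3/2}\to0 .
\end{equation}
We write $b=b_n$ and $\Lambda=\Lambda_n$, and use the Cram\'er--Wold device. Fix $(t_1,\dots,t_k)\ne0$, on which the constants may now depend. Put $W_i=\sum_lt_lK_{x_l,b}(X_i)$ and $s^2=\sum_lt_l^2\sigma^2(x_l)>0$. There is a constant $\beta$ with $|W_i|\le\beta$, and (A2) gives
\begin{equation}\label{W}
\E|W_i|\le\kappa b,\qquad\E|W_iW_j|\le\kappa b^2\quad(i\ne j),\qquad b^{-1}\E W_i^2\to s^2 .
\end{equation}
The last limit follows from dominated convergence and from the fact that $\int|K(u)K(u+z)|\,du\to0$ as $|z|\to\infty$, since $K$ is square integrable.

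For $Q\in\PP_m$, let $n_Q=|\Lambda\cap Q|$ and
$$
\zeta_Q=\sum_{i\in\Lambda\cap Q}(W_i-\E W_i),\qquad\overline\zeta_Q=\E(\zeta_Q\,|\,\F_Q),\qquad Y_Q=\chi(\overline\zeta_Q)-\E\chi(\overline\zeta_Q),
$$
where $\chi$ is the projection of $\R$ onto $[-\beta-1,\beta+1]$. All estimates below are uniform in $Q$. By (\ref{W}) and (\ref{mn}), $\|\zeta_Q\|_2^2\le\kappa n_Qb$. By (\ref{approx}) and (\ref{mn}),
\begin{equation}\label{zeta}
\|\zeta_Q-\overline\zeta_Q\|_2^2=o(n_Qb),\qquad\Big\|\sum_Q(\zeta_Q-\overline\zeta_Q)\Big\|_2^2=o(|\Lambda|b).
\end{equation}
Let $S=\sum_{i\in\Lambda\cap Q}|W_i|$. For large $n$ we have $\E S\le1$, so $|\zeta_Q-\chi(\zeta_Q)|\le(S-\beta)_+$. When $S\geq\beta$,
$$
(S-\beta)^2\le S^2-\beta S\le\sum_{i,j\in\Lambda\cap Q,\ i\ne j}|W_iW_j| .
$$
Hence $\|\zeta_Q-\chi(\zeta_Q)\|_2^2\le\kappa n_Qm^db^2=o(n_Qb)$. Since $\chi$ is $1$-Lipschitz and centering does not increase the $\mathbb{L}^2$-norm, it follows that $\|Y_Q-\zeta_Q\|_2^2=o(n_Qb)$. Applying (\ref{block}) to $Y_Q-\overline\zeta_Q$ and using (\ref{zeta}), we obtain
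$$
\Big\|\sum_Q\zeta_Q-\sum_QY_Q\Big\|_2^2=o(|\Lambda|b).
$$

Write $Q\sim Q'$ if $Q^+$ and $Q'^+$ intersect. Each cube is related to $5^d$ cubes, itself included. We have $|\E Y_QY_{Q'}-\E\zeta_Q\zeta_{Q'}|\le o(b)(n_Q+n_{Q'})$, and so by (\ref{W})
\begin{align*}
\Var\Big(\sum_QY_Q\Big)&=\sum_{Q\sim Q'}\E\zeta_Q\zeta_{Q'}+o(|\Lambda|b)\\
&=|\Lambda|\Var W_0+O(|\Lambda|m^db^2)+o(|\Lambda|b)=|\Lambda|b\,(s^2+o(1)).
\end{align*}
Also $\sum_Q\E|Y_Q|^3\le2(\beta+1)\sum_Q\E Y_Q^2\le\kappa|\Lambda|b$. The family $(Y_Q)$ is $2$-dependent, so the bound in (\ref{chenshao}) is $O((|\Lambda|b)^{-1/2})$. Therefore $\sum_lt_lZ_n(x_l)=(|\Lambda|b)^{-1/2}\sum_Q\zeta_Q$ converges in law to $\mathcal N(0,s^2)$. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma \ref{moment}.} Enumerate $\Z^d$ as $s_1,s_2,\dots$ in nondecreasing order of the Euclidean norm $|\cdot|_2$, and let $B_l=\{s_1,\dots,s_l\}$. Let $l_0$ be such that $B_{l_0}=\{s:|s|_2\le m\}$. For $l>l_0$ put
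$$
D_{i,l}=\E\big(\phi(X_i)\,|\,\varepsilon_{i-s},\,s\in B_l\big)-\E\big(\phi(X_i)\,|\,\varepsilon_{i-s},\,s\in B_{l-1}\big).
$$
This is a conditional expectation of $\phi(X_i)-\phi(X_i^{\Z^d\setminus\{i-s_l\}})$, so $\|D_{i,l}\|_2\le\Lip(\phi)\delta_{s_l}$.

For fixed $l$, the variables $D_{i,l}$ are orthogonal. Indeed, let $v=j-i\ne0$. By the parallelogram identity, one of $s_l+v$ and $s_l-v$ has Euclidean norm larger than $|s_l|_2$, and therefore lies outside $B_l$. Exchanging $i$ and $j$ if necessary, assume that $s_l+v\notin B_l$. Then $D_{j,l}$ does not depend on $\varepsilon_{j-(s_l+v)}=\varepsilon_{i-s_l}$, whereas $D_{i,l}$ integrates to zero in this variable. Thus $\E D_{i,l}D_{j,l}=0$.

Consequently the centered variables $D_i=\sum_{l>l_0}D_{i,l}$ satisfy, for every finite $A$,
\begin{equation}\label{D}
\Big\|\sum_{i\in A}D_i\Big\|_2\le\sum_{l>l_0}\Big\|\sum_{i\in A}D_{i,l}\Big\|_2\le\Lip(\phi)|A|^{1/2}\sum_{|s|>m/\sqrt d}\delta_s .
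\end{equation}
If $i\in Q\in\PP_m$, then $\phi(X_i)-D_i=\E(\phi(X_i)\,|\,\varepsilon_{i-s},\,s\in B_{l_0})$ is $\F_Q$-measurable. Hence
$$
\Delta_m(A,\phi)=\sum_{i\in A}D_i-\sum_{Q\in\PP_m}\E\Big(\sum_{i\in A\cap Q}D_i\,\Big|\,\F_Q\Big).
$$
We bound the first sum by (\ref{D}), and the second by (\ref{block}) and by (\ref{D}) applied to each $A\cap Q$. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma \ref{tail}.} The second inequality follows by applying the first at the levels $2^lL$, $l\geq0$. For the first, we use a dichotomy in the spirit of the Hoffmann-J{\o}rgensen inequality \cite{HJ}: a large count comes either from a single subcube or from many nearly independent subcubes.

Enlarging $I$, we may assume that $|Q||I|=R$. Since $R\geq1$, we may also assume that $L$ exceeds any given constant. Put
$$
H=L^{1-\tau},\qquad k=\lceil2+2/\tau\rceil,\qquad a=2\cdot3^dk,\qquad L_j=a^{-j}L .
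$$
Let $M$ be the power of $2^d$ with $L^\tau\le M<2^dL^\tau$, and let $J$ be the least integer with $M^J\geq RM$. Then $M^{J-1}<RM$, and $1\le J\le2+1/\tau$ because $R\le L$. In particular $L_0,\dots,L_J$ are all comparable to $L$. If $|Q|M^{-j}\geq1$, let $Q_j$ be a cube with $|Q|M^{-j}$ points and put $\pi_j=\P(T(Q_j,I)\geq L_j)$. By stationarity, the position of $Q_j$ is irrelevant. If $|Q|M^{-j}<1$, put $\pi_j=0$. We claim that
\begin{equation}\label{rec}
\pi_j\le M\pi_{j+1}+\kappa L^{-2-2\tau},\qquad0\le j<J .
\end{equation}

Let $N=|Q|M^{-j}$. If $N<L_j$, then $\pi_j=0$. Otherwise $N/M\geq m_0^d$ for large $L$, and we divide $Q_j$ into $M$ cubes $C$ of side $m\geq m_0$, where $m^d=N/M$. For $i\in C$ let $X_i'=X_i^{C^+}$, using a separate independent copy of the innovations for each $C$. Let $h=H/N$, and let $V$ be the number of $i\in Q_j$ with $|X_i-X_i'|>h$. For large $L$ we can apply (\ref{move}) with $u=H/M\geq1$. This gives $\E V\le M^{1+q}H^{-q}$, and by the choice of $\tau$
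\begin{equation}\label{V}
\P(V>L_j/2)\le\kappa L^{-1-q+\tau(1+2q)}\le\kappa L^{-2-2\tau}.
\end{equation}

Let $I'$ be the closed $h$-neighbourhood of $I$. As $|I|=R/|Q|\le h$, we have $|I'|\le3h$. Put
$$
Y_C=\min\Big\{1,\ L_{j+1}^{-1}\sum_{i\in C}\ind{I'}(X_i')\Big\}.
$$
Each $X_i'$ has density $f$, so $\sum_C\E Y_C\le3\|f\|_\infty H/L_{j+1}\le\kappa L^{-\tau}$. The cubes $C$ fall into $3^d$ classes, in each of which the sets $C^+$ are disjoint and the $Y_C$ are therefore independent. By Chernoff's inequality, a sum of independent $[0,1]$-valued variables with total mean $\mu$ is at least $k$ with probability at most $(e\mu/k)^k$. Hence
\begin{equation}\label{many}
\P\Big(\sum_CY_C\geq3^dk\Big)\le\kappa L^{-\tau k}\le\kappa L^{-2-2\tau}.
\end{equation}

Outside an event of probability at most $M\pi_{j+1}$, we have $T(C,I)<L_{j+1}$ for all $C$. In that case
$$
T(Q_j,I)\le L_{j+1}\sum_CY_C+V ,
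$$
because a site with $X_i\in I$ either has $X_i'\in I'$ or is counted by $V$. If moreover $T(Q_j,I)\geq L_j$ and $V\le L_j/2$, then $\sum_CY_C\geq a/2=3^dk$. So (\ref{rec}) follows from (\ref{V}) and (\ref{many}).

Iterating (\ref{rec}) and using $M^{J-1}<2^dRL^\tau$, we get
$$
\pi_0\le M^J\pi_J+\kappa JM^{J-1}L^{-2-2\tau}\le M^J\pi_J+\kappa RL^{-2-\tau}.
$$
If $\pi_J\ne0$, then by (A2) the count $T=T(Q_J,I)$ satisfies $\E\,T(T-1)\le\kappa(RM^{-J})^2$. For large $L$ we have $L_J\geq2$, and Markov's inequality gives
$$
M^J\pi_J\le\kappa R^2M^{-J}L^{-2}\le\kappa RM^{-1}L^{-2}\le\kappa RL^{-2-\tau}.
$$
Since $\pi_0=\P(T(Q,I)\geq L)$, the lemma is proved. \hfill$\square$

\bigskip
\noindent\emph{Proof of Lemma \ref{interval}.} Write $\Delta_m(A)=\Delta_m(A,\ind{I})$, $N=m^d$, $R=\max\{1,N|I|\}$ and $\omega=\omega_m\le1$. We first show that
\begin{equation}\label{one}
\|\Delta_m(A)\|_2^2\le\kappa\,\omega^{\tau/4}|A|N^{-1}R^{1-\tau}\qquad\text{if }A\subset Q\in\PP_m .
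\end{equation}
Let $X_i'=X_i^{Q^+}$, $T=T(A,I)$ and $T'=\sum_{i\in A}\ind{I}(X_i')$. Given $\F_Q$, the variables $T$ and $T'$ are independent and identically distributed, so
$$
\|\Delta_m(A)\|_2^2=\tfrac12\E(T-T')^2=\E(T-T')_+^2 .
$$
Put
$$
u=\omega^{1/2}R^{1/3},\qquad h=u/N,\qquad L=(4^dR)^{7/6}\omega^{-1/4}.
$$
Then $u\geq\omega$, and $L^{1-\tau}\geq4^dR$ since $\tau\le1/7$. We have $(T-T')_+\le T_1+T_2$. Here $T_1$ counts the $i\in A$ for which $X_i$ is within distance $h$ of an endpoint of $I$, and $T_2$ counts the $i\in A$ with $X_i\in I$ and $|X_i-X_i'|>h$. By (A2),
$$
\E T_1^2\le\kappa|A|(h+Nh^2)=\kappa|A|N^{-1}(u+u^2).
$$
Since $T_2\le T(Q,I)$,
$$
\E T_2^2\le\sum_{i\in A}\Big(L\,\P(|X_i-X_i'|>h)+e_i\Big),\qquad
e_i=\E\big(\ind{I}(X_i)\,T(Q,I)\,\ind{\{T(Q,I)\geq L\}}\big).
$$
To bound $e_i$, take a cube $\widetilde Q\supset Q^+$ of side $4m$ and let $\widetilde T=T(\widetilde Q,I)$. For each $j\in Q$ we have $Q+j-i\subset\widetilde Q$, so stationarity gives $e_i\le\E(\ind{I}(X_j)\,\widetilde T\,\ind{\{\widetilde T\geq L\}})$. Averaging over $j\in Q$ and applying Lemma \ref{tail} to $\widetilde Q$, we find
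$$
e_i\le N^{-1}\E\big(\widetilde T^2\ind{\{\widetilde T\geq L\}}\big)\le\kappa N^{-1}RL^{-\tau}.
$$
Together with (\ref{move}) and $(\omega/u)^q\le\omega/u$, these bounds give
\begin{align*}
\|\Delta_m(A)\|_2^2&\le\kappa|A|N^{-1}\big(u+u^2+L\omega/u+RL^{-\tau}\big)\\
&\le\kappa|A|N^{-1}\big(\omega^{1/2}R^{2/3}+\omega^{1/4}R^{5/6}+\omega^{\tau/4}R^{1-\tau}\big),
\end{align*}
and (\ref{one}) follows.

Now let $A$ be any finite set. Each $P\in\PP_{2m}$ is the union of $2^d$ cubes $Q\in\PP_m$, and $\F_Q\subset\F_P$ for each of them. Therefore
$$
\Delta_m(A)-\Delta_{2m}(A)=\sum_{P\in\PP_{2m}}\ \sum_{Q\in\PP_m,\ Q\subset P}\E\big(\Delta_m(A\cap Q)\,|\,\F_P\big).
$$
By (\ref{block}) and (\ref{one}),
\begin{align*}
\|\Delta_m(A)-\Delta_{2m}(A)\|_2^2&\le10^d\sum_{Q\in\PP_m}\|\Delta_m(A\cap Q)\|_2^2\\
&\le\kappa\,\omega_m^{\tau/4}|A|\,m^{-d}\max\{1,m^d|I|\}^{1-\tau}.
\end{align*}
We apply this at the scales $2^jm$, $j\geq0$, noting that $\omega_{2^jm}\le\omega_m$ and $\max\{1,2^{jd}m^d|I|\}\le2^{jd}R$. Since $A$ is finite, $\Delta_{2^jm}(A)\to0$ in $\mathbb{L}^2$ by martingale convergence. Hence
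$$
\|\Delta_m(A)\|_2\le\kappa\,\omega_m^{\tau/8}|A|^{1/2}(m^{-d}R)^{1/2}\sum_{j\geq0}2^{-jd\tau/2},
$$
and $m^{-d}R\le m^{-d}+|I|$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BDLR} J.-M. Bardet, P. Doukhan, G. Lang and N. Ragache. Dependent Lindeberg central limit theorem and some applications. \emph{ESAIM Probab. Stat.}, 12:154--172, 2008. arXiv:math/0701872.
\bibitem{BMP} D. Bosq, F. Merlev\`ede and M. Peligrad. Asymptotic normality for density kernel estimators in discrete and continuous time. \emph{J. Multivariate Anal.}, 68:78--95, 1999.
\bibitem{CS} L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.}, 32:1985--2028, 2004.
\bibitem{CD} C. Coulon-Prieur and P. Doukhan. A triangular central limit theorem under a new weak dependence condition. \emph{Statist. Probab. Lett.}, 47:61--68, 2000.
\bibitem{EM11} M. El Machkouri. Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. \emph{Stat. Inference Stoch. Process.}, 14:73--84, 2011.
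\bibitem{EM14} M. El Machkouri. Kernel density estimation for stationary random fields. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 11:259--279, 2014. arXiv:1109.2694.
\bibitem{ER} M. El Machkouri and L. Reding. On a class of recursive estimators for spatially dependent observations. \emph{Electron. J. Stat.}, 15:4580--4624, 2021.
\bibitem{Gir} D. Giraudo. Convergence rates in the central limit theorem for weighted sums of Bernoulli random fields. arXiv:1703.07281.
\bibitem{HLT01} M. Hallin, Z. Lu and L. T. Tran. Density estimation for spatial linear processes. \emph{Bernoulli}, 7:657--668, 2001.
\bibitem{HLT04} M. Hallin, Z. Lu and L. T. Tran. Kernel density estimation for spatial processes: the $L_1$ theory. \emph{J. Multivariate Anal.}, 88:61--75, 2004.
\bibitem{HJ} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52:159--186, 1974.
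\bibitem{LL} W. Liu and Z. Lin. Strong approximation for a class of stationary processes. \emph{Stochastic Process. Appl.}, 119:249--280, 2009.
\bibitem{Lu} Z. Lu. Asymptotic normality of kernel density estimators under dependence. \emph{Ann. Inst. Statist. Math.}, 53:447--468, 2001.
\bibitem{Par} E. Parzen. On estimation of a probability density function and mode. \emph{Ann. Math. Statist.}, 33:1065--1076, 1962.
\bibitem{Ros} M. Rosenblatt. Remarks on some nonparametric estimates of a density function. \emph{Ann. Math. Statist.}, 27:832--837, 1956.
\bibitem{Tran} L. T. Tran. Kernel density estimation on random fields. \emph{J. Multivariate Anal.}, 34:37--53, 1990.
\bibitem{WW} Y. Wang and M. Woodroofe. On the asymptotic normality of kernel density estimators for causal linear random fields. \emph{J. Multivariate Anal.}, 123:201--213, 2014. arXiv:1201.0238.
\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.
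\bibitem{WM} W. B. Wu and J. Mielniczuk. Kernel density estimation for linear processes. \emph{Ann. Statist.}, 30:1441--1459, 2002.
\end{thebibliography}
\end{document}
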